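# A Theory of Batch Problem Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

Tadepalli proposed that a learner gains power by working on a batch of problems at once, instead of finishing each problem before it starts the next. We determine how much it can gain. Let problems be arbitrary interactive processes with $n$-bit descriptions, drawn from an arbitrary unknown distribution. We prove that a sequential learner with $O(m^3n^2)$ problems can match, to any constant accuracy, any batch learner with $m$ problems. This bound is tight up to logarithmic factors. When problems are visible and only the domain is unknown, among candidates $Z$, the tight bound is $\Theta(m\log|Z|)$. For domains computed by circuits, the conversion is always possible in polynomial time if and only if circuits are PAC learnable.

## Introduction

An unsupervised speedup learner receives problems without solutions and learns from its own attempts to solve them. Tadepalli observed that such learners usually take their problems one at a time, and introduced *batch problem solving*, in which the learner moves freely among many unfinished problems [Tadepalli 1992]. His algorithm for macro-tables uses a discovery made in one problem to prune the search in the others. He suggested that the idea is general, and that it is more powerful than sequential problem solving. His paper does not prove a separation or bound the advantage.

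In this paper we ask how many problems a sequential learner needs in order to do as well as a batch learner does with $m$. We assume only that each problem, together with the domain theory that governs it, has an $n$-bit description. Problems may be noisy, irreversible and partly hidden, and may allow any number of steps. Up to logarithmic factors, the worst-case answer is

$$m^3n^2 .$$

So batch problem solving is provably more powerful, but its advantage in sample size is always polynomial.

The upper bound cannot come from learning the environment and then simulating the batch learner. A distribution on $n$-bit problems has exponentially many parameters, and we show that even one statistically faithful batch run can be out of reach. Our learner instead gathers information about $O(m^2n)$ imaginary problems that it never opens. These have $O(m^2n^2)$ bits of entropy. As long as the learner cannot yet imitate the batch learner, every $m$ real problems remove a constant amount of that entropy. The lower bound shows that this accounting loses almost nothing.

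We then treat visible problems and running time. Finally we return to macro-tables, where batching turns out to be unnecessary.

## Previous Work

Korf introduced macro-tables and serial decomposability [Korf 1985]. Tadepalli and Natarajan studied speedup learning from solved examples [Tadepalli & Natarajan 1996] in the PAC model [Valiant 1984]. Neither work compares batch and sequential learners.

The closest results concern local differential privacy, where a protocol may or may not return to a user it has already questioned. Joseph, Mao, Neel and Roth remove such returns at a cost proportional to a parameter called compositionality [Joseph et al. 2019]. Their rejection sampling depends on the privacy constraint. Joseph, Mao and Roth give an exponential separation, using data points with very long descriptions [Joseph, Mao & Roth 2020]. We place no limit on what a problem may reveal, and find the tight bound in terms of description length.

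In reinforcement learning, "batch" usually means less adaptivity [Zhang et al. 2022]. The ability to revisit states [Mhammedi, Foster & Rakhlin 2024] also differs from the ability to pause an episode. General upper bounds for interactive learning involve the complexity of estimating the environment [Foster et al. 2021], which here can be exponential in $n$.

We borrow several tools.

- Conditioning on a few samples makes further samples nearly independent [Montanari 2008; Raghavendra & Tan 2012]. This underlies information-theoretic de Finetti theorems [Brandão & Harrow 2013]; see [arXiv:2612.22902] for a recent de Finetti theorem for fully interactive measurements.
- Entropy serves as a potential in [Naor & Rothblum 2006], and is combined with the minimax theorem in [Lattimore & Szepesvári 2019].
- Lemma 3 is a form of the classical bounds for Hellinger processes [Jacod & Shiryaev 1987].
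- Lemma 4 uses the metric median of [Nemirovski & Yudin 1983].

## Batch and Sequential Learning Framework

Fix finite sets of *requests* and *responses*. A *problem* is a rule that gives a distribution over responses for each new request and each history of earlier requests and responses. A problem may announce something when it is opened; formally, this is its response to a dummy first request.

A *universe* $U$ is a known set of at most $2^n$ problems, with $n\ge1$. An *environment* is an unknown distribution $P$ on $U$. Each call to PROBLEM opens an independent copy of a problem drawn from $P$. The learner sees only its responses.

In Tadepalli's setting, a problem consists of a domain theory and an initial state, and it announces the state. A request names an operator and a state already generated in that problem. The response is the resulting state and the subgoals it satisfies. Thus $n$ is the size of the theory plus the size of the state. We depart from his protocol by allowing operators to be applied only within an open problem. Otherwise a sequential learner could save its old problems and keep working on them.

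**Definition 1** *A* batch procedure *is a randomized algorithm that opens problems and sends requests to them adaptively, in any order. It is* sequential *if it never sends a request to a problem after opening a later one. Its* trace *records its random choices, requests and responses.*

We assume that a procedure makes a bounded number of requests and finite random choices, whatever responses it gets. Hence it has finitely many traces. Our lower bounds let a sequential learner abandon a problem. Our upper bounds on sample size also hold if it must finish each problem, since it can ignore what it sees while finishing.

**Definition 2** *Let $\Phi$ be a set of* tests*, which are functions from traces of a batch procedure $B$ to $[0,1]$. A procedure $A$* $\epsilon$-simulates *$B$ for $\Phi$ in an environment if it outputs a trace of $B$ such that, for all $\phi\in\Phi$,*

$$|\mathbf E\,\phi(\text{output of }A)-\mathbf E\,\phi(\text{trace of }B)|\le\epsilon .$$

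*The simulation is* statistical *if $\Phi$ contains all tests.*

Suppose $B$ is a learner that outputs a problem solver. For each $\theta\in U$, let $\phi_\theta$ be the probability that this solver solves $\theta$ in the time allowed. There are at most $2^n$ such tests. A simulation for them yields a learner whose chance of solving each problem is within $\epsilon$ of that of $B$.

### Example: A Split Password

The environment has a secret of $k$ bits. A problem announces that it is *idle* with probability $1-1/m$, and then reveals nothing. Otherwise it announces *even* or *odd*, with equal probability. An even (odd) problem that receives a proper prefix of the secret of even (odd) length returns the next bit. Any other request silences it for good.

A batch learner with $O(m)$ problems holds one problem of each parity and passes the growing prefix back and forth. A sequential learner gains only a few bits from each useful problem. The example is a simple relative of the pointer jumping problem in [Joseph et al. 2019]. •

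## Divergence and Consensus

This section sets up two tools. Let $X$ be a finite set of *labels*, with a fixed distribution. A *domain* $D$ assigns to each $x\in X$ a problem that announces $x$. If $X$ has one element, a domain is just a problem.

A *context* $c$ consists of a label, a history within one problem, and a new request. We write $D(c)$ for the distribution of the response, and $A^D$ for the distribution of the trace of procedure $A$ in domain $D$.

Let $H(p,q)=1-\sum_y\sqrt{p(y)q(y)}$. We use three standard facts: $\sqrt H$ is a metric, $H$ is at most the Kullback–Leibler divergence KL, and total variation distance is at most $\sqrt{2H}$. For a trace whose requests have contexts $c_1,\ldots,c_T$, define

$$u_{D,D'}=\min\Big\{1,\ \sum_t H(D(c_t),D'(c_t))\Big\}.$$

**Lemma 3** *For every procedure $A$, with the expectation taken under either $A^D$ or $A^{D'}$,*

$$\tfrac14\,\mathbf E\,u_{D,D'}\ \le\ H(A^D,A^{D'})\ \le\ 10\,\mathbf E\,u_{D,D'} .$$

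**Proof:** By symmetry we may work under $A^D$. Write $u=u_{D,D'}$, $H=H(A^D,A^{D'})$, $a_t=H(D(c_t),D'(c_t))$ and $\Lambda_t=a_1+\cdots+a_t$. Let $\ell_t$ be the likelihood ratio of $D'$ to $D$ for the first $t$ responses. Then $\mathbf E\sqrt{\ell_T}=1-H$ and $\mathbf E\,\ell_T\le1$, so $\mathbf E(1-\sqrt{\ell_T})^2\le2H$.

Since $(1-a_t)e^{a_t}\le1$, the process $\sqrt{\ell_t}\,e^{\Lambda_t}$ is a supermartingale. Hence

$$\mathbf E[u\sqrt{\ell_T}]\le\mathbf E[(e^{\Lambda_T}-1)\sqrt{\ell_T}]\le H .$$

Also $u\le u(1+\ell_T)\le2u\sqrt{\ell_T}+(1-\sqrt{\ell_T})^2$. Taking expectations gives $\mathbf E\,u\le4H$.

For the other direction let $\psi(\ell)=2\ell/(1+\ell)$. As $\psi(\ell)\le\sqrt\ell$, we have $H\le1-\mathbf E\,\psi(\ell_T)$. Put $\ell=\ell_{t-1}$, $p=D(c_t)$ and $q=D'(c_t)$. If $\ell=0$ then $\psi$ stays at zero. Otherwise its expected decrease at step $t$ is

$$\psi(\ell)-\sum_y\frac{2\ell pq}{p+\ell q}=\frac{2\ell^2}{(1+\ell)^2}\sum_y\frac{(p-q)^2}{p+\ell q}\le2\sum_y\frac{(p-q)^2}{p+q}\le8a_t ,$$

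where the sums are over responses with $p+q>0$.

Let $\tau$ be the last $t\le T$ with $\Lambda_t\le1$. Whether $\tau\ge t$ is known before response $t$, so $1-\mathbf E\,\psi(\ell_\tau)\le8\,\mathbf E\Lambda_\tau\le8\,\mathbf E\,u$. Finally $\psi(\ell_\tau)-\psi(\ell_T)\le2u$, because $\tau<T$ implies $u=1$. •

**Lemma 4** *For every distribution $\mu$ on a finite set $Z$ of domains there is a domain $R$, the* consensus *of $\mu$, such that for every $D\in Z$ and every trace,*

$$u_{D,R}\le8\,\mathbf E_{D'\sim\mu}\,u_{D,D'} .$$

**Proof:** Fix a context $c$ and use the distance $\sqrt{H(D(c),D'(c))}$. Let $\rho(D)$ be the least radius of a closed ball about $D$ with mass greater than $1/2$. Choose $D^*\in Z$ to minimize $\rho$, and set $R(c)=D^*(c)$.

The balls about $D$ and $D^*$ intersect, so $D$ is within $2\rho(D)$ of $D^*$. At least half the mass is at distance $\rho(D)$ or more from $D$. Thus at least half the mass is *far at $c$*, meaning that $H(D(c),D'(c))\ge H(D(c),R(c))/4$.

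Given a trace, choose numbers $0\le b_t\le H(D(c_t),R(c_t))$ with sum $u_{D,R}$. For each $D'$, the sum of $b_t/4$ over the steps where $D'$ is far is at most $u_{D,D'}$. Averaging over $D'$ proves the lemma. •

## Sequential Learning by Rehearsal

We now describe the experiment on which our upper bounds rest, and then prove the main theorem.

Let $B$ use $m$ problems, which we may assume it opens at the start. The sequential procedure in Table 1 runs $B$ repeatedly. In each run one problem is real, and the other $m-1$ are played by a known domain $R$. If there is only one label, the first line is omitted and only $m$ problems are opened.

```
Procedure Rehearse (Batch procedure B, Domain R)
Open 2m problems and record their labels in a list Y;
Repeat m times
  begin
    Pick a position j in {1,...,m} uniformly;
    Label the other m-1 positions with a random
      sequence of distinct entries of Y;
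    Open a new problem and put it in position j;
    Run B afresh, sending requests for position j to the
      new problem, and sampling all other responses from R;
  end;
```

Table 1: The Rehearsal Experiment

The next lemma says that if this experiment cannot tell $D$ from a typical rival, then the consensus can stand in for $D$ in a whole batch run.

**Lemma 5** *Let $R$ be the consensus of $\mu$ on $Z$, let $V=\mathrm{Rehearse}(B,R)$, and let $C=38400$. For every $D\in Z$ and every distribution of labels,*

$$H(B^D,B^R)\le C\;\mathbf E_{D'\sim\mu}\,H(V^D,V^{D'}).$$

**Proof:** Let $p$ be the mean of $u_{D,R}$ under $B^R$. We first show that its mean under $V^R$, where only requests to real problems count, is at least $p/3$.

In a run of $B$ on $R$, charge each request the amount by which it increases $u_{D,R}$. Let $f_j(x_1,\ldots,x_m)$ be the expected total charge to position $j$, given the labels. Then $\sum_jf_j\le1$ and $\mathbf E\sum_jf_j=p$.

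When the real domain is $R$, each repetition in $V$ is a run of $B$ on $R$. Let $W$ be the sum, over the repetitions, of the charge to the real position. The value of $u_{D,R}$ on the trace of $V$ is at least $\min(1,W)$.

For a list $Y$, let $G(Y)$ be the sum over $j$ of the mean of $f_j$, when position $j$ gets a fresh label and the others get random distinct entries of $Y$. Given $Y$, the $m$ terms of $W$ are independent, lie in $[0,1]$, and have mean $G(Y)/m$. So

$$\mathbf EW=\mathbf EG=p,\qquad \mathbf EW^2\le p+\mathbf EG^2 .$$

Appending a label $x$ to $Y$ multiplies the number of ways to choose the entries by $(2m+1)/(m+2)<2$. Hence $G(Y)\le2G(Y,x)$. Since $G$ is symmetric and the labels are independent,

$$\begin{aligned}\mathbf EG^2&=\sum_j\mathbf E\big[f_j(Y_1,\ldots,Y_{j-1},x,Y_j,\ldots,Y_{m-1})\,G(Y)\big]\\&\le2\,\mathbf E\Big[\sum_jf_j(x_1,\ldots,x_m)\,G(x_1,\ldots,x_{2m+1})\Big]\le2p .\end{aligned}$$

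Now $\min(1,W)\ge2W/3-W^2/9$ gives $\mathbf E\min(1,W)\ge p/3$, as claimed.

Combining this with Lemmas 3 and 4,

$$\begin{aligned}H(B^D,B^R)&\le10p\le30\,\mathbf E_{V^R}u_{D,R}\le120\,H(V^D,V^R)\le1200\,\mathbf E_{V^D}u_{D,R}\\&\le9600\,\mathbf E_{D'}\mathbf E_{V^D}u_{D,D'}\le C\,\mathbf E_{D'}H(V^D,V^{D'}).\ \bullet\end{aligned}$$

We can now prove the main result.

**Theorem 6** *Let $U$ have at most $2^n$ problems, let $B$ be a batch procedure that uses $m$ problems, let $\Phi$ be a finite set of tests, and let $0<\epsilon<1$. There is a sequential procedure that $\epsilon$-simulates $B$ for $\Phi$ in every environment on $U$, using*

$$O\!\left(\frac{m^3n^2}{\epsilon^4}+\frac{m\log|\Phi|}{\epsilon^2}\right)$$

*problems. It sends no more requests to any problem than $B$ can. In particular, every batch learner is matched to within $\epsilon$ by a sequential learner with $O(m^3n^2/\epsilon^4)$ problems.*

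**Proof:** *Reduction to a prior.* Close $\Phi$ under $\phi\mapsto1-\phi$, which at most doubles it. Consider a game in which we pick a sequential procedure $A$ within the stated budget, and an adversary picks a pair $(P,\phi)$. We pay

$$\mathbf E\,\phi(\text{output of }A)-\mathbf E\,\phi(\text{trace of }B).$$

We have finitely many deterministic strategies. By the minimax theorem and compactness of our set of mixed strategies, it suffices to pay at most $\epsilon$ on average against each known, finitely supported prior on $(P,\phi)$.

Fix such a prior. Given $(P,\phi)$, draw *ghost* problems $\theta_1,\theta_2,\ldots$ independently from $P$. The learner never sees them. Let $\Gamma_g=(\phi,\theta_1,\ldots,\theta_g)$, and put

$$J=\lceil72Cmn/\epsilon^2\rceil,\qquad\eta=mn/J,\qquad K=\lceil72C(\ln|\Phi|+mJn)/\epsilon^2\rceil .$$

The learner works in $K$ rounds of $m$ problems each. In describing one round, we condition on everything seen in earlier rounds. Entropy is measured in nats.

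*Making the problems nearly independent.* Given $\phi$, the ghosts and the unopened real problems are exchangeable. So the conditional entropies $h_g=\mathrm{Ent}(\theta_{g+1}\mid\Gamma_g)$ are nonincreasing, and they lie in $[0,n]$. Choose $g\in\{0,m,\ldots,(J-1)m\}$ with $h_g-h_{g+m}\le n/J$.

For each value $\gamma$ of $\Gamma_g$, let $Q_\gamma$ be the conditional distribution of $m$ new problems, and let $P_\gamma$ be their common marginal. The chain rule gives

$$\mathbf E_\gamma\,\mathrm{KL}(Q_\gamma\,\|\,P_\gamma^m)=mh_g-(h_g+\cdots+h_{g+m-1})\le\eta .$$

Let $D_\gamma$ be the problem that secretly draws a member of $U$ from $P_\gamma$ and responds as that member does. We view it as a domain with one label.

For a procedure $A$ that uses $m$ problems, let $A_\gamma$ be its trace distribution when they are drawn from $Q_\gamma$. When they are drawn from $P_\gamma^m$, the trace distribution is $A^{D_\gamma}$. By the data processing inequality,

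$$\mathbf E_\gamma\,H(A_\gamma,A^{D_\gamma})\le\eta .\tag{1}$$

*The round.* Let $\mu$ be the distribution of $D_\gamma$, and let $R$ be its consensus. Both are determined by the prior and the earlier rounds, so the learner knows them. It runs $V=\mathrm{Rehearse}(B,R)$.

Let $I$ be the mutual information between $\Gamma_g$ and the trace of $V$, and let $\bar V=\mathbf E_\gamma V_\gamma$. Then

$$\mathbf E_\gamma H(V_\gamma,\bar V)\le\mathbf E_\gamma\mathrm{KL}(V_\gamma\|\bar V)=I .$$

Take independent $\gamma$ and $\gamma'$. Apply the triangle inequality along $V^{D_\gamma},V_\gamma,\bar V,V_{\gamma'},V^{D_{\gamma'}}$, square, and use (1). This gives

$$\mathbf E_{\gamma,\gamma'}\,H(V^{D_\gamma},V^{D_{\gamma'}})\le8(\eta+I).$$

Lemma 5, together with (1) for $B$, now yields

$$\mathbf E_\gamma\,H(B_\gamma,B^R)\le2\eta+16C(\eta+I)\le18C(\eta+I).\tag{2}$$

*The output.* The learner picks one of the $K$ rounds uniformly and outputs a sample from its $B^R$. Given the rounds before the chosen one, this sample is independent of $\gamma$. Since $\gamma$ determines $\phi$, inequality (2) implies

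$$\mathbf E_\gamma\big[\mathbf E_{B^R}\phi-\mathbf E_{B_\gamma}\phi\big]\le\mathbf E_\gamma\sqrt{2H(B_\gamma,B^R)}\le6\sqrt{C(\eta+I)} .$$

Averaged over the chosen round and its past, the left side is exactly our payment.

In every round $\Gamma_g$ is a function of $\Gamma_{mJ}$. By the chain rule for mutual information, the expectations of $I$ over all rounds sum to at most $\mathrm{Ent}(\Gamma_{mJ})\le\ln|\Phi|+mJn$. By Jensen's inequality we pay at most

$$6\sqrt{C\big(\eta+(\ln|\Phi|+mJn)/K\big)}\le\epsilon .$$

The learner opens $mK$ problems, which is within the stated bound. •

## A Matching Lower Bound

Both exponents in Theorem 6 are optimal, and a single family of environments shows it. The construction adapts the key rings of random key predistribution [Eschenauer & Gligor 2002]. A batch is likely to contain a lock and a key that fits it. A sequential learner also finds keys, but only for locks that it is not holding.

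**Theorem 7** *Let $m$ and $k$ be powers of two with $mk\ge1024$. There is a universe with $n=O(k\log^2(mk))$, and a random environment on it with a secret $w$, such that*

1. *a batch procedure finds $w$ with probability at least $0.9$ using $100m$ problems, and*
2. *every sequential procedure that uses at most $m^3k^2/6$ problems finds $w$ with probability at most $0.1$.*

**Proof:** Put

$$N=m^2k^2,\qquad\delta=\frac1{m^2k},\qquad q=(mk)^8,\qquad r=4\log_2(mk).$$

Let $\mathbb F$ be the field with $q$ elements, and fix a subset $L$ of size $\delta q$. Choose $w\in\mathbb F$ and polynomials $f_1,\ldots,f_N$ of degree less than $r$, all uniformly and independently. A *key* for $b\in\mathbb F$ is a pair $(i,f_i(b))$ with $f_i(b)\in L$.

A problem is of one of two equally likely kinds. It announces its kind and answers just one further request.

- A *lock* announces a uniform serial number $b\in\mathbb F$. It stores $w$ and the keys for $b$, keeping only the first $6kr$ if there are more. Its request is a guess $(i,y)$. It returns $w$ if the guess is a stored key, and refuses otherwise.
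- A *ring* stores $k$ hidden indices, uniform and independent in $\{1,\ldots,N\}$, with their polynomials. Its request is a list of at most $m$ serial numbers. For each of them it returns all keys whose index it stores.

Either kind is described by $O(kr\log q)$ bits, as required. We will use the Chernoff bound in the following form: a sum of independent indicators with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$.

*The batch procedure.* Except with probability $2e^{-18}$, the $100m$ problems include $m$ locks and $20m$ rings. Send the serial numbers of these locks to each of these rings. If a key is returned, present it to its lock.

The serial numbers are distinct except with probability $m^2/q$. Each has $N\delta=k$ keys in expectation, so all their keys are stored except with probability $m2^{-6kr}$.

Call an index *useful* if it gives a key for one of the $m$ locks. The values of a polynomial at distinct points are pairwise independent. So each index is useful with probability at least $m\delta-(m\delta)^2/2\ge m\delta/2$, independently of the other indices. By Chebyshev's inequality, at least $mk/4$ indices are useful, except with probability $8/(mk)$. The $20mk$ indices in the rings then miss all of them with probability at most $(1-1/(4mk))^{20mk}\le e^{-5}$. These failure probabilities total less than $0.1$.

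*Sequential procedures.* Suppose at most $S\le m^3k^2/6$ problems are opened. Consider a modified game in which locks always refuse. It agrees with the real game until a key is guessed. In the modified game the learner's view is independent of $w$, so it outputs $w$ with probability $1/q$. It remains to bound the probability that it guesses a key in this game.

A *probe* of $f_i$ is a point that is sent for the first time to a ring storing index $i$. Its outcome is either a *hit*, with a value in $L$, or a *miss*. We exclude three events.

(a) *Some $f_i$ is probed more than $1/\delta=m^2k$ times.* The expected number of occurrences of $i$ in the opened rings is at most $Sk/N\le mk/6$. Each occurrence allows at most $m$ probes. So this event has probability at most $N2^{-mk}$.

(b) *Some lock's serial number is sent to a ring before the guess at that lock.* The procedure is sequential, so such a list must have been sent before the lock was opened. The probability is at most $S^2m/q$.

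(c) *Some $f_i$ has $r$ hits among its first $1/\delta$ probes.* Fix $i$ and all randomness other than $f_i$. The run then depends on $f_i$ only through the outcomes of its probes. A *pattern* with $j$ hits specifies $j$ of the first $1/\delta$ positions and a value in $L$ for each, and declares the other probes to be misses. The number of such patterns is

$$\binom{1/\delta}{j}(\delta q)^j\le\frac{q^j}{j!}.$$

Each pattern determines a hypothetical run, and hence the points at which its hits occur. If (c) occurs for $i$, the run for the pattern of the first $r$ hits agrees with the actual run up to the last of them. So $f_i$ takes the $r$ values prescribed by that pattern, at distinct points. For each pattern this has probability at most $q^{-r}$. Thus (c) has probability at most $N/r!$.

Now suppose that none of these events occurs, and that the guess $(i,y)$ at problem number $t$, a lock with serial number $b$, is a key. Take the pattern of the $j<r$ hits on $f_i$ before this guess. With the other randomness fixed, this pattern and $t$ determine the $j$ points and the guess. Since (b) fails, $b$ differs from those points. So $f_i$ takes $j+1\le r$ prescribed values at distinct points, which has probability $q^{-j-1}$. Summing over $i$, $t$ and the patterns gives at most $eNS/q$.

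Altogether the learner finds $w$ with probability at most

$$N2^{-mk}+\frac{N}{r!}+\frac{S^2m+eNS+1}{q}.$$

Since $r!\ge2^r=(mk)^4$, this is less than $0.1$. •

For each $w\in\mathbb F$, take the test that asks whether the batch procedure outputs $w$. There are at most $2^n$ such tests, and a $1/2$-simulation for them finds $w$ with probability at least $0.4$. So it needs $\Omega(m^3n^2/\log^4(mn))$ problems. The same bound holds for learning, if we add $w$ to every description and count a problem as solved when the solver names $w$.

## Visible Problems

In Tadepalli's model, all problems come from a single unknown domain in a known meta-domain $Z$, and each is fully identified by its label. The distribution of labels is still arbitrary. Batching is worth less in this case.

**Theorem 8** *Let $Z$ be a finite set of at least two domains, and let $B$ use $m$ problems. There is a sequential procedure that statistically $\epsilon$-simulates $B$, for every $D\in Z$ and every distribution of labels, using $O(m\log|Z|/\epsilon^2)$ problems. For $\epsilon=1/4$ this is optimal in the worst case, up to a constant factor.*

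**Proof:** Start with $\mu_1$ uniform on $Z$. In round $i$, run $V_i=\mathrm{Rehearse}(B,R_i)$, where $R_i$ is the consensus of $\mu_i$. Multiply the weight of each domain by the square root of the likelihood it gives to the real responses, as in [Zhang 2006], and normalize.

Let $D$ be the true domain. Given the past, the ratio $\mu_i(D)/\mu_{i+1}(D)$ has mean $1-\mathbf E_{D'\sim\mu_i}H(V_i^D,V_i^{D'})$. By Jensen's inequality and Lemma 5,

$$\mathbf E\ln\frac{\mu_{i+1}(D)}{\mu_i(D)}\ge\frac1C\,\mathbf E\,H(B^D,B^{R_i}).$$

The left sides sum to at most $\ln|Z|$. After $K=\lceil2C\ln|Z|/\epsilon^2\rceil$ rounds, pick $i$ uniformly and run $B$ on $R_i$ with $m$ fresh labels. The total variation error is at most $\sqrt{2C\ln|Z|/K}\le\epsilon$.

For the lower bound, take the split password with a uniform secret, so that $|Z|=2^k$. We help the sequential learner by maintaining a revealed prefix, beyond which the secret is uniform given its view. If a request has the wrong parity, contradicts this prefix, or is shorter than it, the learner can predict the response. Otherwise we reveal the bits it has guessed, one at a time, stopping after the first wrong guess. If no guess is wrong, we also reveal the bit that the problem returns.

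Each guess is right with probability $1/2$, and a wrong guess ends the problem. So a problem yields at most one wrong guess and, in expectation, at most one right guess. By parity, there is a right guess between any two bits that it returns. Hence a problem that is not idle reveals at most four bits in expectation.

With $mk/80$ problems, at most $k/20$ bits are revealed in expectation. By Markov's inequality the learner finds the secret with probability at most $0.1+2^{-k/2}$. A batch of $10m$ problems finds it with probability at least $1-2e^{-5}$. For $k\ge2$ the gap exceeds $1/4$. •

For deterministic domains the consensus is a vote among the domains consistent with the data. If theories have polynomial size and $B$ runs in polynomial time, the vote can be computed in polynomial space, as Tadepalli's model requires.

## Polynomial-Time Learning

We next ask whether the conversion can be done quickly. A *circuit domain* of size $n$ is one whose response is computed from the context by a Boolean circuit of size at most $n$.

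**Theorem 9** *The following are equivalent.*

1. *Boolean circuits are PAC learnable in polynomial time from random examples, with arbitrary polynomial-time hypotheses.*
2. *Every polynomial-time batch procedure has a sequential statistical $\epsilon$-simulation that runs in time polynomial in $n$ and $1/\epsilon$, on all circuit domains of size $n$ and all distributions of labels.*

**Proof:** Assume (1). We use forward training [Ross & Bagnell 2010]. Let $B$ use $m$ problems and make exactly $T$ requests. We learn predictors $g_1,\ldots,g_T$ for the responses, in that order.

Run $B$ on fresh labels, with $g_1,\ldots,g_{t-1}$ supplying the responses. Call its $t$-th context *valid* if the history in it agrees with the true domain. We learn $g_t$, one output bit at a time, to error $\epsilon/(2T)$ on the distribution of this context conditioned on validity. A first wrong prediction always occurs at a valid context. So the predicted run equals the true run except with probability $\epsilon/2$, and contexts are valid with probability at least $1/2$.

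To get an example for $g_t$, open $m$ problems and put the last one in a uniformly random position. Run $B$ with the predictors. If request $t$ goes to the last problem, replay that problem's requests for real. This checks validity and gives the correct response. An attempt succeeds with probability at least $1/(2m)$, and then has the required distribution. Allowing probability $\epsilon/2$ for failure in training proves (2).

Now assume (2). Let $c$ be a target circuit of size at most $n$, where we may take $n$ large. Define a domain in which a label consists of $n$ pairs of examples and a *selector* in $\{0,1\}^n$. A problem answers one request $y\in\{0,1\}^n$, by giving the value of $c$ on the member of each pair that $y$ selects. This is a circuit domain of polynomial size. Let $B$ open two problems and send each the selector of the other. Let $A$ be its sequential simulation with $\epsilon=0.1$, and let $S=\mathrm{poly}(n)$ bound the number of problems that $A$ opens.

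Form a list of $\lceil2^{n/4}\rceil$ independent labels, with examples from the target distribution and uniform selectors. Run $A$ on the uniform distribution over this list. With probability at least $0.9-o(1)$, its output has two different members of the list, with correct responses. It names the selector of an unopened member with probability only $O(2^{-3n/4})$.

So with probability at least $0.9-o(1)$, $A$ outputs a correct trace on two problems that it opened. This remains true if every opened label is generated afresh, because $A$ draws a list entry twice with probability $o(1)$.

For any two opened problems, the selector of the later one is independent of the request sent to the earlier one. With probability $1-o(1)$ they differ in at least $s=\lfloor n/3\rfloor$ places, for all pairs. Hence, with probability at least $1/2$, the output predicts at least $s$ values of $c$ in slots whose values $A$ was never shown, and all its predictions are right.

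Let $e_1,\ldots,e_s$ be the first $s$ such slots. Let $p_i$ be the probability that they exist and the first $i$ predictions are right. Then $1\ge p_0\ge\cdots\ge p_s\ge1/2$.

To predict $c$ on a new example, put it in a uniformly random one of the $2nS$ slots, and fill the others with labeled examples. Run $A$, and pick $i\le s$ uniformly. If $e_1,\ldots,e_s$ exist, the new example is in $e_i$, and the first $i-1$ predictions are right, use prediction $i$. In all other cases, including when $A$ asks for the unknown value, toss a coin. The probability of being right exceeds that of being wrong by

$$\frac1{2nS}\cdot\frac1s\sum_{i=1}^s\big(p_i-(p_{i-1}-p_i)\big)\ge\frac1{2nS}\Big(\frac12-\frac1{2s}\Big)\ge\frac1{8nS}.$$

Fixing the examples and random choices gives a hypothesis. Repeating and validating gives a weak learner for every distribution, and boosting gives (1) [Schapire 1990]. •

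Statement (1) is false if pseudorandom functions exist [Goldreich, Goldwasser & Micali 1986].

The second half of the proof also explains why Theorem 6 needs a bounded set of tests. Replace the examples and their values by $2n$ independent hidden bits in each member of the list. A statistical $0.1$-simulation with $2^{o(n)}$ problems would then predict $\lfloor n/3\rfloor$ unseen random bits with probability $1/2$, which is impossible.

## Sequential Learning of Macro-tables

Finally we return to Tadepalli's own application. A state has $n$ features with at most $h$ values each, and there is one goal state. We take operators to be total. The *serial decomposability bias* has two parts. First, in some unknown ordering, the effect of an operator on a feature depends only on that feature and earlier ones. Second, every state reachable from a solvable state is solvable.

For each feature and value, a macro-table holds an operator sequence that brings this feature and all earlier ones to their goal values, provided the earlier ones start there. The batch algorithm of [Tadepalli 1992] may backtrack over $n!$ orderings. A demotion rule, familiar from on-line learning of decision lists [Helmbold, Sloan & Warmuth 1990], avoids this.

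**Theorem 10** *Under the serial decomposability bias, a sequential learner can solve any sequence of solvable problems with at most $n^3h$ macro searches and $\binom n2$ macro failures in total.*

**Proof:** Give each feature $f$ a level $\lambda(f)$, initially 1. Order the features by level, breaking ties by name, and solve each problem in this order. If the required table entry is empty, search for a shortest suitable macro and store it. One exists because the state is solvable. Otherwise apply the stored macro. If it leaves a feature $f$, at or before the current one, away from its goal value, then increment $\lambda(f)$, erase the table, and restart from the current state.

Let $\pi(f)$ be the position of $f$ in a correct ordering. We claim that $\lambda\le\pi$ throughout. The state in which a macro fails and the state in which it was found agree on all features up to the current one. Yet the macro gives them different values of $f$. So they differ on some feature $e$ with $\pi(e)<\pi(f)$ that comes after $f$ in the current order. Hence

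$$\lambda(f)\le\lambda(e)\le\pi(e)<\pi(f),$$

and the increment preserves the claim. There are therefore at most $\binom n2$ increments. Each of the at most $\binom n2+1$ tables requires at most $nh$ searches. •

The usual conversion from a mistake bound [Angluin 1988] turns this into a learning algorithm in Tadepalli's sense.

## Discussion

Our results show where the power of batch problem solving comes from. Using several examples to reject a bad hypothesis does not require it, as Theorem 10 illustrates. Batching helps when one problem supplies information that must be used while another is still open. In Theorem 7 a key fits only one serial number. To open a new lock, the sequential learner must learn enough about some polynomial to make keys itself. It cannot concentrate on one polynomial, because it must submit each list before it knows which indices the ring holds.

Several limits should be noted. Theorem 6 bounds the number of problems and the interaction with each one, but not the learner's time or space. Its dependence on $\epsilon$ may not be optimal, and a factor of $\log^4(mn)$ separates it from Theorem 7. Our lower bounds use problems in which a request cannot be taken back. The best bounds for problems with free backtracking, with cost measured in operator applications, remain to be determined.

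## Conclusions

We have measured the advantage of batch over sequential problem solving. For arbitrary $n$-bit problems under an arbitrary distribution, a batch of $m$ problems is worth $m^3n^2$ sequential problems in the worst case, up to logarithmic factors. For visible problems from one domain in $Z$, it is worth $\Theta(m\log|Z|)$. For circuit domains, removing the batch in polynomial time is exactly as hard as learning circuits.
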